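# Stochastic Finite Learning of Multiple Context-Free Languages without Substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Yoshinaka and Zeugmann showed that substitutable multiple context-free languages can be learned exactly from finitely many random positive examples when every rule is observable. We remove substitutability. For fixed dimension, rank and number of rules, all probabilistic multiple context-free grammars with rule probabilities at least $\mu$ are stochastically finitely learnable in polynomial time from $\mu^{-O(1)}\log(2/\delta)$ examples, whatever the lengths of their rules. For fixed $\mu$, the bounds on the rank and the number of rules can be dropped if every rule occurs in a derivation tree of probability at least $\mu$. We also solve the two learnability problems that those authors left open for simple external contextual grammars. The constants in our bounds are obtained non-constructively.

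## 1 Introduction

A learner that identifies a language in the limit [9] never has to announce that it has finished. *Stochastic finite* (SF) learning [17, 18] asks for more. The learner receives random positive examples, stops, and outputs a grammar that is exactly correct with probability at least $1-\delta$. Its answer must therefore be right even on strings that are far too rare to be seen.

Case, Yoshinaka and Zeugmann [5] brought this model from pattern languages to mildly context-sensitive languages. Their first theorem gives polynomial SF (PSF) learning of $\mu$-observable multiple context-free grammars (MCFGs) of bounded dimension and rank whose languages are $q$D-substitutable in the sense of Yoshinaka [22]. Substitutability is a severe restriction: it excludes $\{a^nb^n\mid n\ge1\}$, the copy language, and even $\{a,aa\}$. They also proved that simple external contextual grammars (SECGs) with one context are SF learnable. They left open whether these are PSF learnable in dimension $q\ge2$, and whether the limit learnability of SECGs with several contexts [3] carries over to SF learning.

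Related results have weaker guarantees or need other structural assumptions. Shinohara [21] identified formal systems with boundedly many rules in the limit from positive data. Miyano, Shinohara and Shinohara [16] learned bounded systems approximately from labeled examples. Horning [11] identified probabilistic context-free grammars in the limit. The more recent MCFG learners of Clark [6] and Kuriyama [14] converge in the limit on restricted classes. To our knowledge, exact learning with a stopping rule has not been obtained for MCFGs, or even for context-free grammars, from bounds on the rules and their probabilities alone.

This paper obtains such a result from a separation theorem. Two grammars of bounded shape that generate different languages must differ by $\mu^{O(1)}$ on the probability of a string with a small derivation tree, no matter which terminal strings their rules contain (Theorem 1). Section 3 proves this and derives a polynomial-time learner that uses $\mu^{-O(1)}\log(2/\delta)$ examples (Theorem 2). It then removes both substitutability and the rank bound from the theorem of [5] (Theorem 3). For that purpose observability is measured on derivation trees instead of strings. This makes no difference for unambiguous grammars, and we show that with the string version the theorem would be false for ambiguous ones. Section 4 answers both questions on SECGs affirmatively (Theorem 4).

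## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string and $|w|$ the length of $w$. A probabilistic grammar $H$ defines a distribution $\Pr_H$ on $\Sigma^*\cup\{\#\}$, where $\#$ receives the mass that is not given to any string. Its language $L(H)$ is the set of strings of positive probability. Target languages are assumed to be nonempty.

**Definition 1 ([5]).** A learner is given $\delta\in(0,1)$ and may request independent examples from $\Pr_H$. It *SF-learns* a class if, for each $H$ in the class, with probability at least $1-\delta$ it stops and outputs a grammar for $L(H)$. It *PSF-learns* the class if, in addition, the expected number of examples is polynomial in $1/\delta$ and the size of $H$, and the running time is polynomial in the total size of the examples.

Each example, repeated or not, contributes its length plus one to the total size. We round $\delta$ and all lower bounds on probabilities down to powers of $1/2$ before running a learner.

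We use Hilbert's basis theorem and Dickson's lemma. The latter says that every infinite sequence in $\mathbb N^k$ has a term that is componentwise at most a later term, so every subset of $\mathbb N^k$ has finitely many minimal elements. We also use the following results.

**Proposition 1 (Albert and Lawrence [2], Guba [10]).** *Let $X$ be finite. Every set $\mathcal E\subseteq X^*\times X^*$ has a finite subset $\mathcal E_0$ such that each homomorphism $\theta\colon X^*\to\Sigma^*$ with $\theta(u)=\theta(v)$ for all $(u,v)\in\mathcal E_0$ satisfies $\theta(u)=\theta(v)$ for all $(u,v)\in\mathcal E$.*

One subset works for all $\Sigma$, since every $\Sigma^*$ embeds in $\{a,b\}^*$.

**Proposition 2 (Łojasiewicz inequality, see [4, Corollary 2.6.7]).** *Let $\Omega\subseteq\mathbb R^k$ be a compact polytope and $\Gamma$ a real polynomial whose zero set $V$ in $\Omega$ is nonempty. There are $C,e>0$ such that $\operatorname{dist}(x,V)^e\le C|\Gamma(x)|$ for all $x\in\Omega$.*

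**Proposition 3 (Massart [15]).** *Let $f(w)$ be the relative frequency of $w$ in $n$ independent draws from a distribution $Q$ on a countable set. The probability that $\sup_w|f(w)-Q(w)|>\eta$ is at most $2\exp(-n\eta^2/2)$.*

This is the Dvoretzky–Kiefer–Wolfowitz inequality with accuracy $\eta/2$, because a point mass is a difference of two values of the distribution function.

## 3 Learning MCFLs without substitutability

### 3.1 Probabilistic multiple context-free grammars and their skeletons

An MCFG has finitely many nonterminals, each with a positive *dimension*, and a start symbol $S$ of dimension one. Its rules have the form
$$A(\alpha_1,\dots,\alpha_{\dim A})\leftarrow B_1(\boldsymbol z_1),\dots,B_n(\boldsymbol z_n).$$
Here $\boldsymbol z_j$ is a tuple of $\dim B_j$ variables, and all these variables are distinct. The $\alpha_h$ are strings of terminals and of these variables, and each variable occurs exactly once in $\alpha_1\cdots\alpha_{\dim A}$. We call this an *$A$-rule* of *rank* $n$. A rule may be listed more than once.

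An *$A$-tree* is a term $\rho(t_1,\dots,t_n)$, where $\rho$ is a rule as above and each $t_j$ is a $B_j$-tree. Its *yield* is the tuple obtained from the $\alpha_h$ by substituting the yield of $t_j$ for $\boldsymbol z_j$. The $S$-trees are the *derivation trees*, and their yields form $L(G)$. We write $\mathbb G(q,r)$ for the MCFGs with dimensions at most $q$ and ranks at most $r$, where $q,r\ge1$.

A *weighting* $\pi$ assigns nonnegative reals to the rules so that, for each $A$, the weights of the $A$-rules sum to at most one. The weight $\hat\pi(t)$ of a tree is the product of the weights at its nodes. By induction on height, the $A$-trees have total weight at most one. Let $\Pr_{G,\pi}(w)$ be the total weight of the derivation trees with yield $w$. The pair $(G,\pi)$ is a *probabilistic MCFG* if all weights are positive and all the sums equal one. We write $\pi\ge\mu$ if every rule has weight at least $\mu$.

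We separate the shape of a grammar from its terminal strings as follows.

**Definition 2.** A *skeleton* is an MCFG $K$ over a finite terminal alphabet $X$, whose letters are called *slots*, such that

- every nonterminal, rule and slot occurs in some derivation tree;
- the start symbol occurs on no right-hand side;
- every rule for any other nonterminal contains a slot or has rank at least two.

For a homomorphism $\theta\colon X^*\to\Sigma^*$ that erases no slot, the *instance* $K\theta$ is obtained by replacing each slot $x$ with $\theta(x)$.

We identify the trees of $K$ and $K\theta$. By induction, for $A\ne S$, an $A$-tree whose yield has total length $\ell$ satisfies $\ell\ge1$ and has at most $2\ell-1$ nodes. Thus, in a skeleton or an instance,
$$\text{a derivation tree with yield } w \text{ has at most } 2|w|+1 \text{ nodes.}\tag{1}$$

The next lemma adapts the usual elimination of empty and unary rules from probabilistic grammars (cf. [1]) and keeps track of the weights.

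**Lemma 1.** *For all $q,r,b$ there are a finite set $\mathcal K\subseteq\mathbb G(q,r)$ of skeletons and an integer $a\ge1$ with the following property. If $H$ is a probabilistic MCFG in $\mathbb G(q,r)$ with nonempty language and at most $b$ rules, all of probability at least $\mu$, then $\Pr_H=\Pr_{K\theta,\sigma}$ for an instance $K\theta$ of some $K\in\mathcal K$ and a weighting $\sigma\ge\mu^a$.*

*Proof.* In this proof, "bounded" and $O(1)$ refer to bounds depending only on $q,r,b$. Let $\pi$ be the weighting of $H$. Delete all rules and nonterminals that occur in no derivation tree.

Call a tree *silent* if it contains no terminal, and let $e_A$ be the total weight of the silent $A$-trees. If there is a silent $A$-tree, cutting out repeated nonterminals along paths gives one of bounded size, so $e_A\ge\mu^{O(1)}$. Call $A$ *audible* if it has a non-silent tree. In that case it has one of bounded size: shorten a path to a rule containing a terminal, and minimize the subtrees hanging from that path. Hence $1-e_A\ge\mu^{O(1)}$ for audible $A$.

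Consider an $A$-rule $\rho$ with right-hand nonterminals $B_1,\dots,B_n$, where $A$ is audible. For $I\subseteq\{1,\dots,n\}$, form $\rho_I$ by deleting the $B_j$ with $j\notin I$ and erasing their variables. Give it the weight
$$\frac{\pi(\rho)\prod_{j\notin I}e_{B_j}\prod_{j\in I}(1-e_{B_j})}{1-e_A}.$$
Discard $\rho_I$ if this weight is zero, if some $B_j$ with $j\in I$ is not audible, or if $I=\emptyset$ and $\rho$ contains no terminal. For fixed $A$, all the numerators sum to at most one, and those discarded for the last reason sum to $e_A$. So the remaining rules carry a weighting, with values at least $\mu^{O(1)}$.

Pruning the maximal silent subtrees maps the old non-silent $A$-trees to the new $A$-trees and preserves yields. By induction, the preimages of a new $A$-tree have total weight $1-e_A$ times its weight. Add a new start symbol $S'$ with the rule $S'(\lambda)\leftarrow$ of weight $e_S$ if $e_S>0$, and the rule $S'(z)\leftarrow S(z)$ of weight $1-e_S$ if $S$ is audible. The string probabilities are now those of $H$.

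The only rules that violate the last condition of Definition 2 are the *chain rules*, that is, the non-start rules of rank one without terminals. For each $A\ne S'$, consider the composable sequences that start at $A$ and consist of zero or more chain rules followed by one non-chain rule. Replace the $A$-rules by the composites of these sequences, each weighted by the product of the weights in it. Merge equal composites by adding their weights. This preserves string probabilities. No sequence is a proper prefix of another, so the new weights for $A$ sum to at most one.

A composite of chain rules is determined by its two nonterminals and an arrangement of at most $q$ variables in at most $q$ components. There are boundedly many such composites. Each is attained by a sequence of bounded length, since the part between two prefixes with the same composite can be removed. Hence there are boundedly many new rules, all of weight at least $\mu^{O(1)}$.

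Finally, delete useless rules and nonterminals, and replace each maximal nonempty block of terminals by a fresh slot. The result is a skeleton of bounded size in $\mathbb G(q,r)$. Up to renaming there are finitely many of these. ∎

### 3.2 Separating different languages

We will argue by contradiction from a sequence of counterexamples, and first fix a language for discussing such sequences. Take a nonprincipal ultrafilter on the positive integers. A statement holds for *almost all* $i$ if the set of $i$ for which it holds belongs to the ultrafilter. Every statement or its negation holds for almost all $i$, and the notion is closed under finite conjunctions.

Let numbers $\mu_i\in(0,1/2]$ be given. A real sequence $(a_i)$ is *negligible* if, for each $k$, we have $|a_i|\le\mu_i^k$ for almost all $i$. Otherwise it is *appreciable*, which means that for some $k$ we have $|a_i|>\mu_i^k$ for almost all $i$. The following rules are immediate.

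- Finite sums, bounded multiples and fixed positive powers of the absolute values of negligible sequences are negligible.
- Finite products of appreciable sequences are appreciable.
- A negligible sequence divided by an appreciable one is negligible. In particular, the former is smaller in absolute value for almost all $i$.

A sequence of vectors is negligible if each coordinate is.

The first step is that a negligible change of the weights has a negligible effect, even though trees can be very large and their expected size can be infinite. Related perturbation estimates occur in the analysis of Newton's method for monotone polynomial systems [7, 8]. We prove the form we need.

**Lemma 2.** *Let $\pi_i,\sigma_i$ be weightings of a fixed skeleton. Suppose that for each rule $\rho$ the sequence $\pi_i(\rho)$ is appreciable and $\pi_i(\rho)-\sigma_i(\rho)$ is negligible. Then $\sum_t|\hat\pi_i(t)-\hat\sigma_i(t)|$, summed over all derivation trees, is negligible.*

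*Proof.* We suppress $i$, and all inequalities are meant for almost all $i$. By comparing both weightings with their rulewise minimum, we may assume $\sigma\le\pi$. All weights involved are appreciable.

Let $g_A$ and $h_A$ be the total weights of the $A$-trees under $\pi$ and $\sigma$, respectively. Both are appreciable, since an $A$-tree exists. Put $d=g-h\ge0$. The sum in the statement is $d_S$, and we show that all of $d$ is negligible.

Define a monotone polynomial map $F$ of the unit cube into itself by
$$F_A(u)=\sum_{\rho\,:\,A\leftarrow B_1,\dots,B_k}\pi(\rho)\,u_{B_1}\cdots u_{B_k}.$$
Then $F^j(0)_A$ is the $\pi$-weight of the $A$-trees with at most $j$ levels. Hence $F^j(0)$ increases to $g$, and $F(g)=g$. Likewise $h$ is a fixed point of the corresponding map for $\sigma$.

Suppose that $U=\{A\mid d_A\text{ is appreciable}\}$ is nonempty. Draw an edge $A\to B$ when $B$ occurs on the right of an $A$-rule. In the graph induced on $U$, choose a strongly connected component $W$ with no edge to $U\setminus W$. Let $E\colon[0,1]^W\to[0,1]^W$ be obtained from $F$ by fixing the coordinates outside $W$ at their values in $g$. Then $E(g_W)=g_W$. By the choice of $W$, the vector $E(h_W)-h_W$ is negligible. Induction gives
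$$F^j(0)_W\le E^j(0)\le g_W,$$
so $E^j(0)$ tends to $g_W$.

Let $n$ be the number of nonterminals and put $T=E^n$. The coordinates of $T$ are polynomials with a fixed set of monomials and with positive appreciable coefficients. The map $E$ is Lipschitz on the cube with a constant independent of $i$, so $T(h_W)-h_W$ is negligible.

*Case 1: $E$ is affine.* Write $T(u)=Ju+T(0)$ with a nonnegative matrix $J$. Every nonterminal has a tree with at most $n$ levels, so $\beta=\min_{A\in W}T(0)_A$ is appreciable. Since $T$ maps the cube into itself, the row sums of $J$ are at most $1-\beta$. The vector $d_W-Jd_W=T(h_W)-h_W$ is negligible, and at a largest coordinate of $d_W$ its entry is at least $\beta\max_{A\in W}d_A$. Hence $d_W$ is negligible, a contradiction.

*Case 2: some $E_B$ has degree at least two.* Then every vertex of $W$ has an edge into $W$, so all coordinates of all iterates of $E$ are nonconstant. Consequently $(E^j)_B$ has degree at least two for all $j\ge1$. For an edge $A\to A'$ in $W$ we have $\deg(E^{j+1})_A\ge\deg(E^j)_{A'}$. Every $A\in W$ reaches $B$ in fewer than $n$ steps, so every $T_A$ has degree at least two.

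The polynomial $\varphi(\xi)=T_A(h_W+\xi d_W)$ therefore has nonnegative coefficients, and its coefficient $\kappa$ of $\xi^2$ is appreciable. Since $\varphi(1)=g_A$ and $\varphi(0)-h_A$ is negligible,
$$\varphi(1/2)\le\frac{\varphi(0)+\varphi(1)}2-\frac\kappa4\le h_A+\frac{d_A}2.$$
Thus $u=h_W+d_W/2$ satisfies $T(u)\le u$. Monotonicity gives $g_W=\lim_jT^j(0)\le u=g_W-d_W/2$, again a contradiction. ∎

We now come to the separation theorem. Its proof passes to a limit of homomorphisms, a device borrowed from the theory of limit groups [20]. The difficulty is that a string with a small tree in one grammar may be produced by arbitrarily large trees in the other. We deal with this by choosing a shortest discrepancy in the limit, and then moving the weights slightly so that all shorter contributions cancel exactly.

**Theorem 1.** *For any two skeletons $K,K'$ there is an integer $c\ge1$ with the following property. Let $0<\mu\le1/2$, and let $G,G'$ be instances of $K,K'$ over any alphabet, with weightings $\pi,\pi'\ge\mu$. If $L(G)\ne L(G')$, then some derivation tree of $G$ or $G'$ with at most $c$ nodes has a yield $w$ such that*
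$$|\Pr\nolimits_{G,\pi}(w)-\Pr\nolimits_{G',\pi'}(w)|\ge\mu^c.$$

*Proof.* Make the two slot alphabets disjoint and let $X$ be their union, so that one nonerasing homomorphism on $X^*$ describes both instances. Let $\Omega$ be the compact polytope of all pairs of weightings of $K$ and $K'$. It contains $0$.

Suppose that the theorem fails. For each $i$, choose a counterexample to the value $c=i$, consisting of a number $\mu_i$, a homomorphism $\theta_i$ and a point $x_i\in\Omega$. For $x=(\pi,\pi')\in\Omega$ put
$$\Delta_i(x,w)=\Pr\nolimits_{K\theta_i,\pi}(w)-\Pr\nolimits_{K'\theta_i,\pi'}(w).$$

*Step 1: the limit of the homomorphisms.* For $u,v\in X^*$, write $u\sim v$ if $\theta_i(u)=\theta_i(v)$ for almost all $i$. Write $u\preceq v$ if $|\theta_i(u)|\le|\theta_i(v)|$ for almost all $i$. Then $\sim$ is an equivalence relation and $\preceq$ is a total preorder, which also orders the $\sim$-classes. Let $\prec$ be its strict part. We need three facts.

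(a) *For almost all $i$, the homomorphism $\theta_i$ is constant on every $\sim$-class.* Apply Proposition 1 to the set of all pairs $u\sim v$. Almost all $\theta_i$ satisfy the finite subsystem.

(b) *Fix $v$. For almost all $i$, every $u$ with $v\prec u$ satisfies $|\theta_i(v)|<|\theta_i(u)|$.* By Dickson's lemma, there are finitely many words $u_1,\dots,u_k\succ v$ such that the vector of letter counts of each $u\succ v$ dominates that of some $u_j$. For almost all $i$ the inequality holds for $u_1,\dots,u_k$, and then it holds for all these $u$ at once.

(c) *There is no infinite $\prec$-descending sequence, and for each $v$ only finitely many $u$ satisfy $u\preceq v\preceq u$.* An infinite sequence of distinct words has infinitely many letter-count vectors. By Dickson's lemma, the vector of some term $u$ is strictly dominated by that of a later term $u'$. The $\theta_i$ are nonerasing, so $u\prec u'$. Both assertions follow.

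*Step 2: the coefficient polynomials.* By (c), each $\sim$-class $m$ is finite. Let $P_m$ and $P'_m$ be the total weights of the derivation trees of $K$ and $K'$, respectively, whose yields lie in $m$. By (1), these are polynomials in the rule weights. They have nonnegative integer coefficients and no constant term, and they do not depend on $i$. Put $D_m=P_m-P'_m$. For each $i$ satisfying (a), all $x\in\Omega$ and all strings $w$,
$$\Delta_i(x,w)=\sum_{m\,:\,\theta_i(m)=w}D_m(x).\tag{2}$$
The sum is finite because $\theta_i$ is nonerasing.

For such an $i$, the two languages are $\{\theta_i(m)\mid P_m\ne0\}$ and $\{\theta_i(m)\mid P'_m\ne0\}$. They differ, so for some class exactly one of $P_m,P'_m$ is the zero polynomial. For that class the sequence $D_m(x_i)$ is appreciable, as all coordinates of $x_i$ are at least $\mu_i$. By (c), we can choose a $\prec$-minimal class $m_*$ for which $D_{m_*}(x_i)$ is appreciable.

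*Step 3: cancelling everything below $m_*$.* Let
$$V=\{x\in\Omega\mid D_m(x)=0\text{ for all }m\prec m_*\}.$$
This set contains $0$. There may be infinitely many classes below $m_*$. By Hilbert's basis theorem, however, $V$ is the zero set in $\Omega$ of a finite (possibly empty) sum $\Gamma=D_{m_1}^2+\dots+D_{m_k}^2$ with all $m_j\prec m_*$. By the minimality of $m_*$, the sequence $\Gamma(x_i)$ is negligible. Proposition 2 gives points $y_i\in V$ such that $x_i-y_i$ is negligible.

Put $w_i=\theta_i(m_*)$ and consider (2) with $x=y_i$ and $w=w_i$. For almost all $i$:

- the classes $m\prec m_*$ contribute zero, since $y_i\in V$;
- no class $m\succ m_*$ occurs, by (b);
- no class $m\ne m_*$ with $m\preceq m_*\preceq m$ occurs, since there are finitely many by (c) and each has $\theta_i(m)\ne w_i$ for almost all $i$.

Hence $\Delta_i(y_i,w_i)=D_{m_*}(y_i)$ for almost all $i$.

*Step 4: the contradiction.* The difference $D_{m_*}(y_i)-D_{m_*}(x_i)$ is negligible, because $D_{m_*}$ is Lipschitz on $\Omega$. The difference $\Delta_i(y_i,w_i)-\Delta_i(x_i,w_i)$ is negligible by Lemma 2, applied to both skeletons. Therefore $\Delta_i(x_i,w_i)$ is appreciable.

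On the other hand, $D_{m_*}\ne0$, so $m_*$ contains the yield of a fixed derivation tree $t$ of $K$ or $K'$. For almost all $i$, this tree has at most $i$ nodes and yields $w_i$ in the $i$th instance. The choice of the counterexamples then gives $|\Delta_i(x_i,w_i)|<\mu_i^i$. So this sequence is negligible, a contradiction. ∎

### 3.3 Polynomial stochastic finite learning with boundedly many rules

Fix a finite nonempty set $\mathcal K$ of skeletons. The conclusion of Theorem 1 persists when $c$ grows. Choose one $c$ that works for all pairs from $\mathcal K$, including pairs of equal skeletons. Take it so large that each slot of each skeleton occurs in a derivation tree with at most $c$ nodes. We call the yields of derivation trees with at most $c$ nodes the *small yields* of a grammar.

Suppose that the target is an instance $G=K_*\theta_*$ of some $K_*\in\mathcal K$ with a weighting $\pi\ge\mu$, and that the learner is given $\mu\le1/2$. It sets $\varepsilon=(\mu/2)^c$ and draws
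$$n=128\,\varepsilon^{-2}\log_2(2/\delta)$$
examples. Let $f(w)$ be the relative frequency of $w$, let $\ell$ be the greatest length of a sampled string (zero if there is none), and put $M=4(2\ell+1)/(\mu\varepsilon)$.

A *candidate* is a pair $(K\theta,\sigma)$ such that $K\in\mathcal K$, each slot is mapped by $\theta$ to a nonempty substring of a sampled string, and $\sigma\ge\mu/2$ is a weighting whose values are multiples of $1/M$. Building hypotheses from substrings of the data is a standard technique (cf. [16]). The candidate *passes* if
$$|\Pr\nolimits_{K\theta,\sigma}(w)-f(w)|\le\varepsilon/2$$
for every sampled string $w$ and every small yield $w$ of $K\theta$. The learner outputs the grammar of any candidate that passes, or an arbitrary instance if none does.

By Proposition 3, with probability at least $1-\delta$ all frequencies are within $\varepsilon/8$ of the true probabilities. We will only use that
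$$|f(w)-\Pr\nolimits_{G,\pi}(w)|\le\varepsilon/4\quad\text{for all strings }w.\tag{3}$$
Assume (3). Each small yield of $G$ has probability at least $\mu^c\ge\varepsilon$, so it is sampled.

We first show that some candidate passes. Every $\theta_*(x)$ is a substring of a small yield of $G$, and hence of a sampled string. Round $\pi$ down to multiples of $1/M$ to obtain $\sigma$. Then $\sigma\ge(1-1/(M\mu))\pi\ge\mu/2$, so $(G,\sigma)$ is a candidate. Every string $w$ on which it is tested has length at most $\ell$. By (1) and Bernoulli's inequality,
$$0\le\Pr\nolimits_{G,\pi}(w)-\Pr\nolimits_{G,\sigma}(w)\le\frac{2\ell+1}{M\mu}=\frac\varepsilon4.$$
Together with (3), this shows that $(G,\sigma)$ passes.

Next, suppose that a candidate $(G',\sigma')$ has $L(G')\ne L(G)$. Theorem 1, applied with $\mu/2$, gives a small yield $w$ of $G$ or $G'$ whose two probabilities differ by at least $\varepsilon$. In either case $w$ is tested. By (3), $|\Pr_{G',\sigma'}(w)-f(w)|\ge3\varepsilon/4$, so the candidate fails. The output is therefore correct.

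It remains to bound the time, which we do for every sample. The total size of the data is at least $n$ and at least $\ell$, so $M$ is polynomial in it. There are constantly many slots and rules, and hence polynomially many candidates. Each has constantly many small yields, all of length $O(\ell+1)$.

The value $\Pr_{K\theta,\sigma}(w)$ is computed by the weighted form of tabular parsing [19]. For each $A\ne S$ and each $(\dim A)$-tuple of substrings of $w$ of total length at most $|w|$, we tabulate the weight of the $A$-trees with that yield. An entry is a sum over the $A$-rules and the polynomially many matching assignments of strings to their variables. By Definition 2, it depends only on entries of smaller total length. The start rules are applied last. By (1), all entries are integer multiples of $M^{-(2|w|+1)}$, so exact arithmetic takes polynomial time. We have proved the following.

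**Proposition 4.** *For each finite nonempty set $\mathcal K$ of skeletons there are a constant $C$ and a polynomial-time learner with the following property. Given $\delta$ and $\mu\le1/2$, it draws $O(\mu^{-C}\log(2/\delta))$ examples. If the target is an instance of a member of $\mathcal K$ with a weighting $\pi\ge\mu$, then with probability at least $1-\delta$ it outputs an instance of a member of $\mathcal K$ that generates the target language.*

We apply this to the set provided by Lemma 1, with $\mu^a$ in place of $\mu$.

**Theorem 2.** *For all $q,r,b$ there are a constant $C$ and a learner with the following property. Let $H$ be any probabilistic MCFG in $\mathbb G(q,r)$ with at most $b$ rules, each of probability at least $\mu$, where $\mu\le1/2$. Given $\mu$ and $\delta$, the learner draws $O(\mu^{-C}\log(2/\delta))$ examples and runs in time polynomial in their total size. With probability at least $1-\delta$, it outputs a grammar in $\mathbb G(q,r)$ that generates exactly $L(H)$. The number of examples depends neither on the alphabet nor on the lengths of the rules.*

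Since only (3) was used, the same learner succeeds if each example is independently replaced, with probability at most $\varepsilon/8$, by a draw from an arbitrary fixed distribution.

### 3.4 Polynomial stochastic finite learning of observable MCFGs

For a rule $\rho$ of a probabilistic MCFG $H=(G,\pi)$, let $t_\rho$ be a most probable derivation tree containing $\rho$, and let $v_\rho$ be its yield. In [5], $H$ is called *$\mu$-observable* if $\Pr_H(v_\rho)\ge\mu$ for all $\rho$. We call $H$ *$\mu$-tree-observable* if every $t_\rho$ exists and satisfies $\hat\pi(t_\rho)\ge\mu$. For unambiguous grammars the two conditions coincide. Every probabilistic MCFG without useless rules is $\mu$-tree-observable for some $\mu>0$.

Tree observability does not bound the number of rules, because rules of probability one cost nothing. It does so after most of these have been eliminated.

**Lemma 3.** *Let $H$ be $\mu$-tree-observable and in $\mathbb G(q,r)$. There is a probabilistic MCFG with the same distribution that has dimension at most $q$, rank at most $\min(r,\mu^{-2})$ and at most $2\mu^{-3}$ rules, each of probability at least $\mu$.*

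*Proof.* Call a derivation tree *heavy* if its probability is at least $\mu$. There are at most $1/\mu$ heavy trees. Each rule occurs in one, so each rule has probability at least $\mu$.

A *choice* nonterminal is one with at least two rules. Each of those rules has probability at most $1-\mu$. Hence a heavy tree has at most $\mu^{-1}\ln\mu^{-1}\le\mu^{-2}$ *choice nodes*, that is, nodes labeled by such rules. Every other nonterminal has one rule, of probability one. These other nonterminals form no cycle in the dependency graph, since the members of such a cycle would have no finite tree.

A nonterminal from which no choice nonterminal can be reached in zero or more steps has exactly one tree. If $S$ is of this kind, a single rule suffices. Otherwise, remove all such nonterminals by substituting their yields into the other rules. Next, remove each non-choice nonterminal other than $S$ whose rule now has rank one, by composing that rule into its occurrences. This is possible by acyclicity. Neither step raises the rank or the dimension. The old and new derivation trees correspond bijectively, with the same yields, probabilities and numbers of choice nodes. Each remaining rule still occurs in a heavy tree.

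In a new derivation tree, every leaf is a choice node. Every non-choice node either has at least two children or carries the unique $S$-rule. A tree with $k$ choice nodes thus has at most $k$ leaves, no node with more than $k$ children, and at most $k-1$ nodes with two or more children. It uses at most $k+(k-1)+1=2k$ different rules. Summing over the heavy trees gives the claim. ∎

Lemma 3 and Theorem 2 give the announced improvement of [5, Theorem 1].

**Theorem 3.** *For every $q$ and $\mu>0$, the class of all $\mu$-tree-observable probabilistic MCFGs of dimension at most $q$ is PSF-learnable from $O_{q,\mu}(\log(2/\delta))$ examples. No substitutability and no bound on the rank or the number of rules is required. If the targets lie in $\mathbb G(q,r)$, the output can be taken in $\mathbb G(q,r)$. In particular, all unambiguous $\mu$-observable MCFGs of dimension at most $q$ are PSF-learnable.*

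The dependence on $\delta$ is optimal for $\mu\le1/2$. Let $\delta\le1/4$, and suppose that a learner uses $m$ examples in expectation on the target $\{a\}$. By Markov's inequality, with probability at least $1/2$ it outputs $\{a\}$ within $4m$ examples. On the uniform distribution over $\{a,b\}$ it then errs with probability at least $2^{-4m-1}$. Hence $4m+1\ge\log_2(1/\delta)$.

The remaining hypotheses are needed even for SF learning. Suppose that a class contains $H$ and grammars $H_k$ with $L(H_k)\ne L(H)$ whose distributions tend to $\Pr_H$ in total variation. Then the class is not SF learnable. Indeed, for $\delta=1/4$ there would be an $n$ such that, on $H$, the learner outputs $L(H)$ within $n$ examples with probability above $2/3$. For large $k$ it would do the same on $H_k$ with probability above $1/2$.

*Example 1 (tree observability).* Let $H$ have the rules $S\to ac\mid ad\mid bc$, each of probability $1/3$. For $k\ge4$, let $H_k$ have these three rules with probability $(1-1/k)/3$ each, and $S\to AB$ with probability $1/k$. Its other rules are $A\to a\mid b$ and $B\to c\mid d$, with probabilities $2/3$ and $1/3$ in each case.

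Every $v_\rho$ of $H_k$ is one of $ac,ad,bc$, so $H_k$ is $1/4$-observable. Its language $\{a,b\}\{c,d\}$ differs from $L(H)$, and its distribution tends to $\Pr_H$. Thus substitutability cannot simply be deleted from [5, Theorem 1] when ambiguity is allowed. Moreover, $L(H_k)$ is $q$D-substitutable for every $q$. So for $\mu\le1/4$, no SF-learnable class contains both the class of that theorem and the class of Theorem 3.

*Example 2 (bounded dimension).* Let $H_k$ have the rules
$$\begin{aligned}
S(z_1\cdots z_k\,b\,z_{k+1})&\leftarrow A(z_1,\dots,z_{k+1}),\\
A(z_{k+1},z_1,\dots,z_k)&\leftarrow A(z_1,\dots,z_{k+1}),\\
A(a,\lambda,\dots,\lambda)&\leftarrow
\end{aligned}$$
with probabilities $1$, $1/2$ and $1/2$. It is $1/4$-tree-observable and generates $\{ab,ba\}$. The string $ba$ has probability at most $2^{-k}$, so the distributions tend to that of the one-rule grammar for $\{ab\}$.

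## 4 Stochastic finite learning of simple external contextual grammars with several contexts

A $(q,s)$-SECG [3] consists of a base $\boldsymbol v=\langle v_1,\dots,v_q\rangle$ and contexts $w_1,\dots,w_k$ with $k\le s$. A context $w=\langle x_1\Box y_1,\dots,x_q\Box y_q\rangle$ acts on tuples by
$$w\odot\langle u_1,\dots,u_q\rangle=\langle x_1u_1y_1,\dots,x_qu_qy_q\rangle.$$
A string is generated by applying a sequence of contexts to the base and concatenating the components. As in [5], we consider infinite languages. We take $k\ge1$ and require each context to contain a letter.

Let $0<p<1$, and let $\tau_1,\dots,\tau_k$ be positive numbers with sum one. We give the sequence $w_{h_1},\dots,w_{h_n}$ the probability $(1-p)p^n\tau_{h_1}\cdots\tau_{h_n}$. For $k=1$ this is the distribution used in [5]. The learner is given a number $\mu\le\min_h\tau_h$. For one context it may take $\mu=1$, and for uniformly chosen contexts $\mu=1/s$. It is told nothing about $p$. Put $\gamma=\min(p,1-p)$.

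The same distribution is defined by the following weighted MCFG, where $h$ ranges over $1,\dots,k$:
$$\begin{array}{ll}
S(v_1\cdots v_q)\leftarrow&\text{with weight }1-p,\\
S(z_1\cdots z_q)\leftarrow A(\boldsymbol z)&\text{with weight }p,\\
A(w_h\odot\boldsymbol z)\leftarrow A(\boldsymbol z)&\text{with weight }p\tau_h,\\
A(w_h\odot\boldsymbol v)\leftarrow&\text{with weight }(1-p)\tau_h.
\end{array}$$
All weights are at least $\mu\gamma$. Replace each nonempty one among the $q+2qk$ strings of the base and the contexts by its own slot, using that slot in every rule in which the string appears. The result is a skeleton. For fixed $q$ and $s$ only finitely many skeletons arise, and each of their instances describes a $(q,s)$-SECG. So Proposition 4 applies and returns an SECG, once a lower bound on $\gamma$ is known.

Such a bound can be found from the data. The concatenated base has probability exactly $1-p$, and no string has a larger probability. To see the second claim, note that every context adds a letter. Hence the sequences that generate a given string form a prefix-free set, and the products $\tau_{h_1}\cdots\tau_{h_n}$ over that set sum to at most one.

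The learner works in stages $j=1,2,\dots$. In stage $j$ it draws $2\cdot4^j\log_2(2^{j+2}/\delta)$ fresh examples and computes the largest relative frequency $f_j$ of a string among them. If
$$2^{1-j}\le f_j\le1-2^{1-j},\tag{4}$$
it runs the learner of Proposition 4 on fresh examples with the parameters $\mu2^{-j}$ and $\delta/2$, outputs the resulting SECG and stops. Otherwise it goes on to the next stage.

Call stage $j$ *accurate* if $|f_j-(1-p)|\le2^{-j}$. By Proposition 3, it is inaccurate with probability at most $\delta2^{-j-1}$. So all stages are accurate with probability at least $1-\delta/2$. If an accurate stage satisfies (4), then $\gamma\ge2^{-j}$, and the bound passed to the final learner is valid. The total error probability is therefore at most $\delta$.

To count the examples, let $j_0$ be the least integer with $3\cdot2^{-j_0}\le\gamma$. Then $2^{j_0}<6/\gamma$, and every accurate stage $j\ge j_0$ satisfies (4). The stages use independent samples, so stage $j_0+l$ is reached with probability at most
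$$\prod_{j=j_0}^{j_0+l-1}2^{-j}\le2^{-l^2/2}.$$
In particular, the learner stops with probability one. We may assume $C\ge3$ in Proposition 4. A run that stops by stage $j$ then uses $O((2^j/\mu)^C\log(2/\delta))$ examples in all. The series $\sum_l2^{Cl-l^2/2}$ converges, so the expected number of examples is $O((2^{j_0}/\mu)^C\log(2/\delta))$. All computations take time polynomial in the size of the data.

**Theorem 4.** *For all $q$ and $s$ there are a constant $C$ and a learner that, given $\mu$, SF-learns the $(q,s)$-SECGs with context probabilities at least $\mu$ and with arbitrary unknown $p\in(0,1)$. It outputs a $(q,s)$-SECG and runs in time polynomial in the total size of its examples. The expected number of examples is*
$$O\big((\mu\min(p,1-p))^{-C}\log(2/\delta)\big),$$
*independently of the lengths of the base and the contexts.*

The efficiency analysis in [5] assumes that the probabilities are bounded below by a constant. Under that assumption its bound for one context is exponential in the size of the target, whereas ours does not depend on that size.

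**Corollary 1.** *For all $q$ and $s$, the $(q,s)$-SECGs for which $p$, $1-p$ and the context probabilities are bounded below by a fixed positive constant are PSF-learnable from $O(\log(2/\delta))$ examples in expectation. In particular, this holds for the $(q,1)$-SECGs with $q\ge2$.*

For $s\ge2$, a lower bound on the context probabilities cannot be omitted. Take the base $c$ and the contexts $a\Box$ and $b\Box$, and let the probability of $b\Box$ tend to zero. The language remains $\{a,b\}^*c$, while the distributions tend to that of an SECG for $a^*c$. The argument preceding Example 1 then applies.

## 5 Discussion

The learner of [5] for MCFGs uses only the set of observed strings and relies on substitutability to avoid overgeneralization. We have shown that the frequencies of the strings can take over this role. The analysis in [5] also invokes a bound on the number of rules and a constant lower bound on their probabilities. Whenever these two bounds hold, Theorem 2 applies with no condition on the language. For ambiguous grammars that are observable only in the string sense, Theorem 3 does not subsume [5, Theorem 1], and Example 1 shows that no learner can cover both classes.

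The generality has a price. The sample bound in [5] is explicit, whereas we prove only that the constant $c$ of Theorem 1 exists. Each of our learners is an ordinary algorithm with this integer built in, which is all that Definition 1 requires, but we do not know how to compute it from the skeletons. In Theorem 3, both the constant in the sample bound and the degree of the running time depend on $\mu$.

A general method for computing $c$ would decide the equivalence of unambiguous context-free grammars, a problem that is open as far as we know. To see this, treat $\lambda$ separately and put two such grammars into reduced Chomsky normal form with fresh start symbols. They are then skeletons. Give all rules the same small weight $\mu$, so that each generated string $w$ has probability $\mu^{2|w|-1}$. If the languages differ, Theorem 1 gives a string of length at most $c$ that belongs to exactly one of them.

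Our treatment of SECGs bypasses the combinatorial question in [5] of whether three strings determine a language with one context, and does not answer it. That question belongs to the theory of word equations with loops, where explicit bounds on the number of exponents to be tested are known [12, 13]. Such bounds offer another route to the case $s=1$. Finding an explicit constant for SECGs with several contexts remains open.
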